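# Reweighting Conditional Principal Components: A Sharp High-Frequency Efficiency Bound in Location Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Li (2024) test parametric conditional distributions with Cramér–von Mises statistics built from conditional principal components, and leave open how the components should be weighted. This paper finds the largest local power that any such statistic can have against the $J$-th principal direction, as first the sample size and then $J$ tend to infinity. The null is a regular location model whose index is bounded and has a bounded density. The error density is smooth, has one nondegenerate mode, and satisfies a tail condition met by the normal and logistic laws. Even if the weights and the weighting function are chosen with knowledge of the alternative, the best Pitman efficiency is asymptotic to a constant times $J^{-1/6}(\log J)^{-1/2}$. We express the constant through the Airy function and construct a test that attains it. For normal or logistic errors and a fixed, regular weighting function, the best efficiency against a common distortion of the error law is $J^{-1/2+o(1)}$. Neyman's smooth test reaches the order $J^{-1/2}$ without selecting among the first $J$ components.

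## 1. Introduction

Inference in a parametric regression model relies on the assumed conditional distribution of the response. Let $Y$ be a real response and $X$ a vector of covariates. The hypothesis to be checked is
$$H_0:\ \mathbb P[Y\le y\mid X]=F(y\mid X,\theta_0)\quad\text{a.s., for all } y \text{ and some }\theta_0\in\Theta,$$
where $\Theta$ is finite-dimensional. Omnibus tests of $H_0$ are due to Andrews (1997) and Bierens and Wang (2012), among others.

For unconditional distributions, Durbin and Knott (1972) split the Cramér–von Mises (CvM) statistic into principal components. Under a simple null, each component is the score statistic for its own direction, so it is fully efficient there. Schoenfeld (1977) studied linear combinations of the components, and Stute (1997) carried the method to regression.

Cui and Li (2024) obtained a conditional decomposition. Their components are processes indexed by the response, and they involve a weighting function of the covariates. The authors propose individual components as specialized tests for high-frequency departures, select components on a learning sample, and ask for the optimal weights.

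We determine how much any answer to that question can achieve against a single principal direction of high order $J$. We work in location models under assumptions (A1)–(A4) below, with estimated parameters, and let $n\to\infty$ before $J\to\infty$. For an alternative at distance $\delta/\sqrt n$, the squared signal needed for a given power is as follows.

| Test | Required $\delta^2$ |
|---|---|
| Best weights, fixed weighting function (under the further conditions of Theorem 3) | $J^{1/2+o(1)}$ |
| Best weights and best weighting function (Theorems 1 and 2) | explicit constant $\times\,J^{1/6}\sqrt{\log J}$ |
| Score statistic for the $J$-th direction | bounded |

Thus the full efficiency of the Durbin–Knott components does not carry over to the conditional CvM statistics, and no reweighting restores it.

The closest lower bounds fix a test and then look for alternatives that it misses. Janssen (2000) and Escanciano (2009) show that a given test has substantial local power on only finitely many directions. Balasubramanian, Li and Yuan (2021) and Sang, Lin and Zhu (2026) show that tests with a fixed kernel miss the minimax rate, and recover it by changing the spectral weights. Li and Yuan (2019) recover it by tuning a bandwidth. Cui, Li and Song (2025) choose the number of components by a signal-to-noise ratio. In our bound the alternative is announced first, and the test may then use any weights and any bounded kernels.

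The proof treats a component as an oscillatory integral operator with a fold at the mode of the error density. The exponent $1/6$ in the norm of such operators, and the role of the Airy function, are classical (Melrose and Taylor, 1985; Pan and Sogge, 1990). The new ingredient is a sharp comparison of signal and null variance that holds for every amplitude, however rough or dependent on $J$. It uses wave packets, as in Córdoba and Fefferman (1978), and the idea of comparing an alternative with a mixture, as in Ingster and Suslina (2003).

Section 2 states the bound and the optimal test. Section 3 treats component selection, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Local Power of Tests based on Principal Components

### 2.1 The tests

Let $(Y_i,X_i)$, $i\le n$, be i.i.d., let $\hat\theta$ estimate $\theta_0$, and put
$$\hat f_j(y,x)=\sqrt2\sin\big(j\pi F(y\mid x,\hat\theta)\big),\qquad \hat g_j(y,x)=\sqrt2\cos\big(j\pi F(y\mid x,\hat\theta)\big).$$
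Let $\mathbf h=(h_1,h_2,\ldots)$ be bounded measurable functions of $x$ with values in a real separable Hilbert space $\mathcal K$. Only finitely many are nonzero, and not all vanish almost surely. We study
$$CvM_n(\mathbf h)=\int\Big\|n^{-1/2}\sum_{i=1}^n\sum_j h_j(X_i)\hat f_j(y,X_i)\hat g_j(Y_i,X_i)\Big\|^2F_{n,Y}(dy),\tag{2.1}$$
where $F_{n,Y}$ is the empirical distribution of the responses.

Take a weighting function $h(v,x)$, a probability measure $\nu(dv)$ and weights $w_j$. The choice $h_j(x)=w_jh(\cdot,x)\in L^2(\nu)$ gives the component and smooth tests of Cui and Li, with the measure in $v$ at its population value. Complex spaces are regarded as real ones. Placing the $h_j$ in orthogonal subspaces gives weighted sums of component statistics. The class (2.1) also allows a separate weighting function for each component.

We make four assumptions.

**(A1).** $F(y\mid x,\theta_0)=G(y-s(x))$. The index $S=s(X)$ satisfies $|S|\le R$ and has a bounded Lebesgue density $p$.

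**(A2).** $G$ is infinitely differentiable, $G'>0$, $G''$ vanishes only at $0$, and $\kappa:=-G'''(0)>0$. For some $\gamma\in(2/3,1)$ and every $r>0$,
$$\sum_{k\in\mathbb Z,\ |k|>r}\frac{\max_{|t-k|\le r}G'(t)}{\min_{|t-k|\le r}|G''(t)|^{\gamma}}<\infty .$$

**(A3).** Near $\theta_0$, $F(y\mid x,\theta)$ has two derivatives in $\theta$, bounded uniformly in $(y,x,\theta)$. Moreover, $\partial_\theta F(y\mid X,\theta_0)=\mathbb E[\mathbf 1_{\{Y\le y\}}\dot l\mid X]$ for a square-integrable score $\dot l(X,Y)$ with $\mathbb E[\dot l\mid X]=0$.

Write $q$ for the null density of $Y$, which is smooth and positive, and set
$$U=G(Y-S),\qquad f_j(t)=\sqrt2\sin(j\pi G(t)),\qquad g_j=\sqrt2\cos(j\pi U).$$

**(A4).** $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i l(X_i,Y_i)+o_p(1)$, where $l$ is centered and square-integrable. For every bounded function $a$, $\mathbb E[a(X)g_j\,l]=O(j^{-1/2})$.

### 2.2 Principal directions

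Fix a bounded function $a$ with $\mathbb Ea(X)^2=1$. The alternative in the $J$-th principal direction has density
$$1+n^{-1/2}\delta\,\psi_J,\qquad \psi_J=a(X)g_J,\tag{2.2}$$
with respect to the null law. When $a\equiv1$, it distorts the error distribution in the same way for every $x$.

Let $\mathcal Y=L^2(q(y)dy;\mathcal K)$. Define $A_j:L^2(F_X)\to\mathcal Y$ by
$$A_j\psi(y)=\mathbb E[h_j(X)f_j(y-S)\psi(X)].$$
For square-integrable functions $\psi$ of $(X,Y)$, define
$$A\psi=\sum_jA_j\,\mathbb E[\psi g_j\mid X],\qquad \tilde A\psi=A\big(\psi-\dot l^{\top}\mathbb E[l\psi]\big).$$
Put $K_j=A_j^*A_j$, $K=A^*A$ and $\tilde K=\tilde A^*\tilde A$. The $K_j$ are diagonal blocks of $K$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm.

**Proposition 1.** *Under (A1)–(A4) and the alternatives (2.2), with $J$, $\delta$ and $\mathbf h$ fixed,*
$$CvM_n(\mathbf h)\xrightarrow{d}Q_\delta:=\|\mathbb G+\delta\tilde A\psi_J\|^2,$$
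*where $\mathbb G$ is centered Gaussian in $\mathcal Y$ with covariance $\tilde A\tilde A^*$.*

Lemma 4 below shows that $\tilde A\neq0$. Fix a level $\alpha\in(0,1)$, and let $\mathcal P_J(\mathbf h,\delta)$ be the probability that $Q_\delta$ exceeds the $(1-\alpha)$-quantile of $Q_0$. By contiguity, this is the limiting power whenever the critical value is estimated consistently under the null.

### 2.3 The best possible weights

Let $\rho(s)=p(s)\,\mathbb E[a(X)^2\mid S=s]$. The largest absolute value of the Airy function is $\mathrm{Ai}_*\approx0.5357$, attained at $x_*\approx-1.0188$. Define
$$e_J=\frac{C_*\,\|\rho\|_2}{(\kappa J)^{1/6}\sqrt{\log J}},\qquad C_*=2^{2/3}\,3^{1/2}\,\pi^{4/3}\,\mathrm{Ai}_*^2\approx3.63,\tag{2.3}$$
where $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.** *Assume (A1)–(A4). If $\delta_J^2e_J\to x\in[0,\infty)$, then*
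$$\limsup_{J\to\infty}\ \sup_{\mathbf h}\ \mathcal P_J(\mathbf h,\delta_J)\le\Phi(x-z_\alpha).$$

**Theorem 2.** *Under the same conditions, the $J$-th component test with*
$$h(v,X)=\frac{a(X)}{\sqrt{q(S)}}\,e^{ivS},\qquad \nu=\mathcal N\Big(\pi JG'(0)+x_*\big(\tfrac{\pi\kappa J}{2}\big)^{1/3},\ \frac{J^{2/3}}{(\log J)^2}\Big)\tag{2.4}$$
*has power converging to $\Phi(x-z_\alpha)$.*

The optimal weight is the exponential weight of Bierens (1982), applied to the index. Its integrating measure is centered at a frequency of order $J$. The test uses the true $a$, $s$ and $q$, so its role is to show that Theorem 1 is exact.

As a benchmark, consider $|n^{-1/2}\sum_ia(X_i)\hat g_J(Y_i,X_i)|$, a score statistic of the kind used by Neyman (1937) and by Bickel, Ritov and Stoker (2006). The expansion behind Proposition 1 applies to it, and $\mathbb E[\dot l\psi_J]\to0$ by Bessel's inequality. Its power therefore tends to $\mathbb P(|Z+\delta|>z_{\alpha/2})$ as $J\to\infty$, where $Z$ is standard normal.

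Let $\delta_0$ give this benchmark the power $1-\alpha'\in(\alpha,1)$. Since $\mathcal P_J$ is nondecreasing in $|\delta|$, the two theorems show that the best Pitman efficiency in the class (2.1), relative to the benchmark, is
$$(1+o(1))\,\frac{\delta_0^2}{z_\alpha+z_{\alpha'}}\;e_J .$$

### 2.4 The source of the loss

Informally, the loss comes from the factor $f_J(y-S)$. For fixed $y$ it oscillates in the index, so averaging over the covariates cancels most of the signal. A weighting function cannot depend on $y$, and can undo the oscillation only where its frequency $\pi JG'(y-S)$ is nearly constant. This works best in a window of width $J^{-1/3}$ around the mode. The surviving squared signal has order $J^{-2/3}$, against a null standard deviation of order $(\log J/J)^{1/2}$.

The next inequality shows that no weighting function does better. Put $\eta_J=\sqrt2\,C_*(\kappa J)^{-1/6}(\log J)^{-1/2}$.

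**Proposition 2.** *Assume (A1)–(A2). Let $a$ be bounded, not necessarily normalized, and let $\varepsilon>0$. For large $J$ there are positive semidefinite operators $B_J$, not depending on $h_J$, with*
$$\|B_J\|_{HS}\le(1+\varepsilon)\|\rho\|_2\,\eta_J,\qquad\|B_J\|=o(\eta_J),$$
*such that, uniformly in $h_J$,*
$$\|A_Ja\|^2\le\operatorname{tr}(B_JK_J)+o(\eta_J)\|K_J\|_{HS}.$$

The trace is the mean shift produced by a random direction with covariance $B_J$. The statistic thus responds no more to the announced alternative than to one spread over many directions.

## 3. Component Selection

In practice the weighting function is fixed and only the components are chosen. Let $h:x\mapsto h(\cdot,x)\in L^2(\nu)$ be bounded and independent of $J$. We impose two conditions on it.

**(B1).** $\int V(v)^2\nu(dv)<\infty$, where $V(v)$ is the total variation on $\mathbb R$ of $s\mapsto p(s)\mathbb E[h(v,X)\mid S=s]$.

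**(B2).** $\langle h(x),h(x')\rangle\ge0$ for all $x,x'$, and $\mathbb Eh(X)\ne0$.

Let $\mathbb H_J$ consist of all $\mathbf h$ whose $J$-th member is a multiple of $h$, up to a linear isometry. It contains every smooth test and every weighted sum of component statistics based on $h$.

**Theorem 3.** *Assume (A1)–(A4) with normal or logistic errors, and (B1)–(B2). Let $a\equiv1$ and $\varepsilon>0$.*

*(i) If $\delta_J^2\le J^{1/2-\varepsilon}$, then $\sup_{\mathbf h\in\mathbb H_J}\mathcal P_J(\mathbf h,\delta_J)\to\alpha$.*

*(ii) If $\delta_J^2\ge J^{1/2+\varepsilon}$, then the power of the $J$-th component test tends to one.*

The bounds also cover the learning procedure of Cui and Li. Suppose that, for each $J$, an independent learning sample of any size selects one of finitely many statistics, which is then computed on $n$ new observations. Conditioning on the learning sample bounds the limiting power by that of the best candidate. Hence Theorem 1 applies, and so does Theorem 3(i) when the candidates lie in $\mathbb H_J$.

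Now compare Neyman's statistic $\sum_{j\le J}(n^{-1/2}\sum_i\hat g_j(Y_i,X_i))^2$. Its limit is a noncentral $\chi^2_J$, up to an estimation effect of bounded rank, so it needs $\delta^2$ of order $\sqrt J$. Under the conditions of Theorem 3, knowing the correct conditional component therefore gives the same exponent as using all of the first $J$ cosines.

## 4. Examples

Assumption (A2) holds for normal and logistic errors with any $\gamma\in(2/3,1)$. For Student errors with $d$ degrees of freedom, the summand has order $|k|^{-(d+1)+\gamma(d+2)}$, so (A2) holds when $d>4$. The statistic (2.1) is unchanged by a fixed increasing transformation of $Y$, so uncensored log-normal and log-logistic duration models are included.

In the corresponding linear regressions with bounded covariates, a nonsingular design and unknown scale, maximum likelihood satisfies (A3) and (A4). Only the last part of (A4) needs comment. The coordinates of $l$ are sums of bounded functions of $X$ times continuous, piecewise monotone, square-integrable functions of $U$. Such a function has cosine coefficients $O(j^{-1/2})$. To see this, apply Cauchy–Schwarz on the two end intervals of length $1/j$. Elsewhere the function is $O(\sqrt j)$, and the second mean value theorem applies.

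The null design in the simulations of Cui and Li has normal errors, a linear index and $X$ uniform on $[0,1]^{15}$. There $p(s)\mathbb E[h(v,X)\mid S=s]$ is an integral over slices of the cube. Its variation is at most a constant times the largest variation of $h(v,\cdot)\mathbf 1_{[0,1]^{15}}$ along lines parallel to the first axis. This is at most $2$ for the indicator weight of Andrews (1997) and the projection weight of Escanciano (2006). It is at most $2+|v|$ for the exponential weight, which is integrated against a standard normal measure. All three have nonnegative kernels, so Theorem 3 applies to each.

## 5. Conclusion

In the location models considered here, the limit of reweighting against a high principal direction is now known exactly. Under the conditions of Theorem 3, redesigning the weighting function lowers the required squared signal from $J^{1/2+o(1)}$ to order $J^{1/6}\sqrt{\log J}$. Further gains require leaving the class (2.1). One way is to drop the factor $f_j$ and work with the probability integral transform, as Bai (2003) and Delgado and Stute (2008) do.

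The results are iterated limits. Some remainders in the proof decay only logarithmically, so (2.3) should not be read as a numerical approximation for small $J$. We make no claim about discrete responses, unbounded indices, extreme value errors or Kolmogorov–Smirnov statistics.

## Appendix A. Proofs

**Proof of Proposition 1.** By (A3) and Fubini's theorem, the $\theta$-derivative of $\sqrt2\cos(j\pi F(Y\mid X,\theta))$ at $\theta_0$ has conditional mean $-\mathbb E[g_j\dot l\mid X]$. The derivative of the sine factor contributes no mean, because $\mathbb E[g_j\mid X]=0$. Under the null, Taylor's formula therefore reduces the process in (2.1) to
$$n^{-1/2}\sum_i\Big\{\sum_jh_j(X_i)f_j(y-S_i)\sqrt2\cos(j\pi U_i)-(A\dot l)(y)^{\top}l(X_i,Y_i)\Big\}.$$

To control the error, let $\xi_i(y)$ be a bounded, centered function of the $i$-th observation. Then $\int\|n^{-1/2}\sum_i\xi_i\|^2d(F_{n,Y}-F_Y)$ is $n$ times a completely degenerate V-statistic of order three, and is $O_p(n^{-1/2})$. Applied to the centered derivatives, this shows that the Taylor error is $o_p(1)$ in $L^2(F_{n,Y})$. Applied to the leading sum, together with its analogues of orders one and two, it lets us replace $F_{n,Y}$ by $F_Y$.

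The inner product of a summand with $\phi\in\mathcal Y$ is $(\tilde A^*\phi)(X_i,Y_i)$. The Hilbert space central limit theorem and Le Cam's third lemma finish the proof. ∎

**Notation and tools.** From now on, $\hat u(\omega)=\int e^{-i\omega t}u(t)dt$, and Hilbert spaces are complexified when needed. Put
$$\lambda=\pi J,\quad v_0=\lambda G'(0),\quad\sigma=(\kappa\lambda/2)^{1/3},\quad\tau=\lambda^{-1/3}(\log\lambda)^{-3},$$
$$M=\frac{2\pi^2\mathrm{Ai}_*^2}{\sigma^2},\qquad N=\frac{2\pi\log\lambda}{3\kappa\lambda},\qquad\Lambda(\omega)=\frac1{1+\omega^2/\lambda^2},\qquad\|u\|_*^2=\int\|\hat u\|^2\Lambda .$$
Direct calculation gives $M/\sqrt N\sim\eta_J$ and $e_J=\|\rho\|_2\eta_J/\sqrt2$.

Fix $\ell\in(0,1)$ so small that $G'''\le-\kappa/2$ on $[-3\ell,3\ell]$. Take a smooth, even $\chi_0\ge0$ supported in $[-\ell/2,\ell/2]$, with $\int\chi_0^2=1$. Set
$$\chi=\chi_0*\chi_0,\qquad\bar f=\chi f_J,\qquad W=|\hat{\bar f}|^2 .$$
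Note that $\chi(0)=1$. Constants $C,c$ and all remainder terms may depend on the model, on $a$ and on $\ell$. They are uniform in $\mathbf h$, except in the proofs of Theorems 2 and 3, where the weighting function is specified.

We use two standard estimates.

*Van der Corput's bounds* (Stein, 1993, Chapter VIII, §1.2). Let $k\in\{1,2\}$ and $|\phi^{(k)}|\ge\mu$ on an interval, with $\phi'$ monotone if $k=1$. Then the integral of $e^{i\phi}u$ over that interval has modulus at most $C\mu^{-1/k}(\sup|u|+\operatorname{Var}u)$. We call these the first and second derivative bounds. Monotonicity is arranged by splitting at the mode.

*Stationary phase* (Hörmander, 1990, Theorem 7.7.5). Let $\phi,u$ range over bounded subsets of $C^\infty(I)$, with $u$ supported in a fixed compact subset of the interior of the interval $I$. If $\phi''\le-c$ on $I$ and $\phi'(r_0)=0$, then, uniformly as $\mu\to\infty$,
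$$\int e^{i\mu\phi}u=\Big(\frac{2\pi}{\mu|\phi''(r_0)|}\Big)^{1/2}e^{i(\mu\phi(r_0)-\pi/4)}u(r_0)+O(\mu^{-1}).$$

**Lemma 1.**

*(i) If $\lambda^{1/3}\le\Delta\le\lambda$ and $\big||\omega|-v_0\big|\ge\Delta$, then $W(\omega)\le C(\lambda\Delta)^{-1/2}\Lambda(\omega)$.*

*(ii) $\sigma^2W(v_0+\sigma x)\to2\pi^2\mathrm{Ai}(x)^2$ locally uniformly in $x$, and $\sup W\sim M$.*

*(iii) If $u$ is $L$-Lipschitz, is supported in a fixed compact set, and $u(0)=0$, then $|\widehat{uf_J}|^2\le CL^2\lambda^{-1}\Lambda$.*

*(iv) Let $\Gamma_u(t)=\int\bar f(r)\bar f(r+t)u(r)dr$, where $u\equiv1$ or $u=q(s+\cdot)$ with $|s|\le R$. Then $|\Gamma_u(t)|\le C(1+\lambda|t|)^{-1/2}$. Uniformly in $s$ and in $\lambda^{-1}\log\lambda\le|t|\le\tau$,*
$$\Gamma_u(t)=\Big(\frac{2\pi}{\kappa\lambda|t|}\Big)^{1/2}\big\{u(0)\cos(v_0|t|-\pi/4)+o(1)\big\}.$$

**Proof.** Write $f_J=(e^{i\lambda G}-e^{-i\lambda G})/(i\sqrt2)$. For $|\omega|\ge2v_0$, the first derivative bound gives
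$$|\widehat{uf_J}(\omega)|\le C|\omega|^{-1}(\sup|u|+\operatorname{Var}u).\tag{A.1}$$
This settles (i) and (iii) in that range. By symmetry, it remains to consider $0\le\omega\le2v_0$. There the term $e^{-i\lambda G}$ contributes $O(\lambda^{-1})$ to $\hat{\bar f}$, and the other term has phase $\phi(t)=\lambda G(t)-\omega t$.

(i) For a small $c$, we have $|\phi'|\ge\Delta/2$ on $|t|\le c\sqrt{\Delta/\lambda}$. On the rest of $[-\ell,\ell]$, $|\phi''|\ge c'\sqrt{\lambda\Delta}$. The two parts contribute $O(\Delta^{-1})$ and $O((\lambda\Delta)^{-1/4})$. The second bound dominates because $\Delta^3\ge\lambda$.

(ii) Put $\omega=v_0+\sigma x$ and $t=r/\sigma$. Then $\phi(t)-\phi(0)\to-(xr+r^3/3)$ locally uniformly. By the second derivative bound, the region $|r|\ge r_0$ contributes $O(\sigma^{-1}r_0^{-1/2})$. The limit now follows from $\int e^{-i(xr+r^3/3)}dr=2\pi\mathrm{Ai}(x)$. For the supremum, use (i) with $\Delta$ a large multiple of $\sigma$.

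(iii) On $|t|\asymp2^{-k}$ we have $|G''|\ge c2^{-k}$, while the supremum and variation of $u$ are $O(L2^{-k})$. This piece contributes $O(L\lambda^{-1/2}2^{-k/2})$. Sum over $k$.

(iv) Use $2\sin\alpha_1\sin\alpha_2=\cos(\alpha_1-\alpha_2)-\cos(\alpha_1+\alpha_2)$. The second term contributes $O(\lambda^{-1})$, by integration by parts. The first has phase $\lambda t\phi_t(r)$, where $\phi_t(r)=\int_0^1G'(r+zt)dz$. Since $\phi_t''\le-\kappa/2$ near the support of the integrand, the second derivative bound gives the inequality.

As $t\to0$, $\phi_t$ has a critical point at distance $O(|t|)$ from zero, with critical value $G'(0)+O(t^2)$. Stationary phase and $\lambda\tau^3\to0$ give the expansion. ∎

The function $\cos^2(z-\pi/4)\cos^2z$ has mean $1/4$ over a period, and $\log(\lambda\tau/\log\lambda)\sim\frac23\log\lambda$. The range $|t|\le\lambda^{-1}\log\lambda$ contributes only $O(\lambda^{-1}\log\log\lambda)$. Hence (iv) yields
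$$\int_{-\tau}^{\tau}\Gamma_1(t)^2\cos^2(v_0t)\,dt\sim N,\qquad\int\Gamma_1^2=O(N).\tag{A.2}$$

The next lemma removes the part of $f_J$ away from the mode. For $\psi\in L^2(F_X)$, put $\beta_\psi(s)=p(s)\mathbb E[\psi(X)h_J(X)\mid S=s]$, so that $A_J\psi=f_J*\beta_\psi$. Define
$$\bar A_J\psi=\bar f*\beta_\psi,\qquad E_J=A_J-\bar A_J,\qquad b=\sqrt q\,\beta_a .$$

**Lemma 2.**

*(i) $\|\sqrt q\,A_Ja-\bar f*b\|_2^2\le C\lambda^{-\gamma}\|b\|_*^2$.*

*(ii) $\|E_J^*E_J\|_{HS}\le C\lambda^{-1/2}\sup_x\|h_J(x)\|^2$.*

**Proof.** Take a smooth $u$ equal to one on $[-R,R+1]$ and supported in $[-R-2,R+2]$. For $k\in\mathbb Z$, put
$$u_k=(1-\chi)\,u(\cdot-k),\qquad W_k=|\widehat{u_kf_J}|^2,\qquad q_k=\max_{[k,k+1]}q .$$
On $[k,k+1]$ we have $E_J\psi=(u_kf_J)*\beta_\psi$. By Plancherel's theorem,
$$\|E_J\psi\|^2\le\frac1{2\pi}\int\bar W\,\|\hat\beta_\psi\|^2,\qquad\bar W=\sum_kq_kW_k.\tag{A.3}$$

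Let $d_k=\min_{|t-k|\le R+2}|G''(t)|$ for $|k|>R+2$, and $d_k=1$ otherwise. The second derivative bound and Lemma 1(iii) give $W_k\le C\min\{1,(\lambda d_k)^{-1}\}$. Also $\int W_k\le C$. Since $q_k\le\max_{|t-k|\le R+2}G'(t)$, unimodality and (A2) give $\sum_kq_k(1+d_k^{-\gamma})<\infty$. Together with (A.1), these facts imply
$$\bar W\le C\lambda^{-\gamma}\Lambda,\qquad\|\bar W\|_2\le C\sum_kq_k(\lambda d_k)^{-1/2}\le C\lambda^{-1/2}.$$

The right side of (A.3) is a quadratic form in $\psi$. Its kernel is $\langle h_J(x),h_J(x')\rangle$ times the inverse Fourier transform of $\bar W$ at $s(x)-s(x')$. The Hilbert–Schmidt norm is monotone on positive operators and $p$ is bounded, so (ii) follows.

For (i), (A.3) gives $\|E_Ja\|^2\le C\lambda^{-\gamma}\|\beta_a\|_*^2$. Take $\vartheta\in C_c^\infty$ equal to $\sqrt q$ on $[-R-1,R+1]$. Then
$$\sqrt{q(y)}\,(\bar f*\beta_a)(y)-(\bar f*b)(y)=\frac1{2\pi}\int\hat\vartheta(\xi)e^{i\xi y}\big[\{(1-e^{-i\xi\cdot})\bar f\}*\beta_a\big](y)\,d\xi .$$
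The amplitude $(1-e^{-i\xi t})\chi(t)$ vanishes at zero and is $C(1+|\xi|)$-Lipschitz. By Lemma 1(iii) and Minkowski's inequality, this difference has $L^2$ norm at most $C\lambda^{-1/2}\|\beta_a\|_*$.

Finally, $\Lambda(\omega+\xi)\le2(1+\xi^2)\Lambda(\omega)$. Multiplication by a fixed $C_c^\infty$ function is therefore bounded for $\|\cdot\|_*$, uniformly in $\lambda$. Hence $\|\beta_a\|_*\le C\|b\|_*$. ∎

Let $c_\ell$ be the supremum of $q(y)/q(z)$ over $|y|,|z|\le R+1$ with $|y-z|\le\ell$. Then $c_\ell\to1$ as $\ell\to0$.

**Lemma 3.** *Let $\varphi(t)=\int e^{i\xi t}\mu(d\xi)$ be integrable, where $\mu$ is a finite, positive, symmetric measure. There is a positive semidefinite operator $B_\varphi$, not depending on $h_J$, such that*
$$\frac1{2\pi}\int(W*\mu)\,\|\hat b\|^2\le\operatorname{tr}(B_\varphi K_J),\qquad\|B_\varphi\|_{HS}\le c_\ell^2\|\rho\|_2\|\varphi\|_2,\qquad\|B_\varphi\|\le C\|\varphi\|_1 .$$

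**Proof.** Define the wave packets
$$\psi_{z,\xi}=a(X)\sqrt{q(S)/q(z)}\;\chi_0(S-z)\,e^{i\xi S}.$$
Since $\chi(y-s)=\int\chi_0(y-z)\chi_0(s-z)dz$,
$$\big(\bar f*(be^{i\xi\cdot})\big)(y)=\int\chi_0(y-z)\sqrt{q(z)}\,(A_J\psi_{z,\xi})(y)\,dz .$$
By Cauchy–Schwarz, its squared norm is at most $c_\ell\,q(y)\int\|(A_J\psi_{z,\xi})(y)\|^2dz$. Integrate in $y$ and against $\mu(d\xi)$, and apply Plancherel's theorem on the left. This gives the first claim with
$$B_\varphi=c_\ell\iint\psi_{z,\xi}\otimes\psi_{z,\xi}\;dz\,\mu(d\xi).$$

The kernel of $B_\varphi$ is real, and its modulus is at most $c_\ell^2|a(x)a(x')\varphi(s(x)-s(x'))|$. Therefore
$$\|B_\varphi\|_{HS}^2\le c_\ell^4\iint\rho(s)\rho(s')\varphi(s-s')^2\,ds\,ds'\le c_\ell^4\|\rho\|_2^2\|\varphi\|_2^2 .$$
Schur's test gives the last claim. ∎

**Proof of Proposition 2.** First apply Lemma 3 with $\varphi(t)=e^{-\lambda|t|}$. Here $\mu$ has density $\Lambda/(\pi\lambda)$ and $\|\varphi\|_2=\lambda^{-1/2}$. We have $\int W\to2\pi\int\chi^2$, and by (A.1) only $O(1/\lambda)$ of this mass lies outside $[-2v_0,2v_0]$. Thus $W*\mu\ge c\Lambda/\lambda$, and
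$$\|b\|_*^2\le C\lambda^{1/2}\|K_J\|_{HS}.\tag{A.4}$$

Let $\mathcal B=\{\omega:||\omega|-v_0|\le\lambda^{1/3}(\log\lambda)^2\}$, and let $\zeta$ be the part of $\bar f*b$ with frequencies in $\mathcal B$. Off $\mathcal B$, Lemma 1(i) gives $W\le C\lambda^{-2/3}(\log\lambda)^{-1}\Lambda$. Combining this with Lemma 2(i), (A.4) and $\gamma>2/3$, we obtain
$$\|\sqrt q\,A_Ja-\bar f*b\|_2^2+\|\bar f*b-\zeta\|_2^2=o(\eta_J)\|K_J\|_{HS}.\tag{A.5}$$

Next take
$$\varphi(t)=\Gamma_1(t)\cos(v_0t)\,(1-|t|/\tau)_+ .$$
Each factor is positive definite, so $\varphi$ has a positive spectral measure $\mu$, and $W*\mu\ge0$ everywhere. By (A.2) and Lemma 1(iv),
$$\|\varphi\|_2^2\le(1+o(1))N,\qquad\|\varphi\|_1\le C\sqrt{\tau/\lambda}\le C\lambda^{-2/3}.$$

For $\omega\in\mathcal B$ and $|t|\le\tau$, we have $|\cos\omega t-\cos v_0t|\le1/\log\lambda$. Also $\int_{-\tau}^\tau\Gamma_1(t)^2|t|\tau^{-1}dt=O(1/\lambda)$. Since $W=\hat\Gamma_1$, (A.2) gives, uniformly on $\mathcal B$,
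$$(W*\mu)(\omega)=\int\Gamma_1(t)^2\cos(v_0t)\cos(\omega t)(1-|t|/\tau)_+\,dt\sim N .$$

By Lemma 1(ii), there are constants $\epsilon_J\to0$ with $W\mathbf 1_{\mathcal B}\le(1+\epsilon_J)(M/N)\,W*\mu$. Lemma 3 now yields
$$\|\zeta\|_2^2\le\operatorname{tr}(B_JK_J),\qquad B_J=(1+\epsilon_J)\frac MN B_\varphi .$$
Moreover, $\|B_J\|_{HS}\le(c_\ell^2+o(1))\|\rho\|_2\eta_J$ and $\|B_J\|=O(\lambda^{-1/3})$. Choose $\ell$ with $c_\ell^2<1+\varepsilon$ and apply (A.5). ∎

The next lemma shows that estimation cannot remove most of the noise, whatever the weights. Define $H_j\psi=\mathbb E[h_j(X)\psi(X)]$.

**Lemma 4.** *Uniformly in $j$ and $\mathbf h$: (i) $\|H_j\|\le C\sqrt j\,\|A_j\|$, and (ii) $\|A\|\le C\|\tilde A\|$.*

**Proof.** (i) Take a unit vector $z\in\mathcal K$, a point $y_0\in[0,1]$ and a small fixed $\epsilon>0$. The function $\phi=z\,q^{-1}\mathbf 1_{[y_0,y_0+\epsilon/j]}$ has $\|\phi\|^2\le C\epsilon/j$. Since $f_j$ is $Cj$-Lipschitz,
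$$A_j^*\phi=(\epsilon/j)\,(H_j^*z)\,\{f_j(y_0-S)+O(\epsilon)\}.$$
The integral $\int_0^1f_j(y_0-s)^2dy_0$ is positive and continuous in $s$, and tends to one uniformly on $|s|\le R$. It is therefore bounded below in $j$ and $s$. Averaging over $y_0$ gives $c(\epsilon/j)^2\|H_j^*z\|^2\le C(\epsilon/j)\|A_j\|^2$, which is (i).

(ii) Suppose a sequence has $\|A\|=1$ and $\|\tilde A\|\to0$. The operators $A$ and $\tilde A$ agree on the orthogonal complement of the coordinates of $l$. Along a subsequence, $K$ therefore converges in norm to a positive operator of finite rank and norm one. Some diagonal block $K_j^\infty$ of the limit is nonzero. Call its rank $r$.

By (i), along a further subsequence $H_j^*H_j$ converges weakly to a bounded operator $D\ge0$. Let $T_y$ denote multiplication by $f_j(y-S)$. Dominated convergence gives
$$K_j^\infty=\int T_yDT_y\,q(y)\,dy .$$
Hence $D\psi_0\ne0$ for some $\psi_0$. If $K_j^\infty\psi=0$, then continuity in $y$ gives $DT_y\psi=0$ for every $y$. All the functions $T_yD\psi_0$ thus lie in the range of $K_j^\infty$.

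It follows that, on an event of positive probability, the functions $f_j(y-S)$ with $y\in\mathbb Q$ span at most $r$ dimensions. Since $S$ has no atoms, there are distinct $s_0,\ldots,s_r$ and a nontrivial relation $\sum_kc_kf_j(y-s_k)=0$ for all $y$. Differentiating and taking Fourier transforms gives $\widehat{f_j'}(\omega)\sum_kc_ke^{-i\omega s_k}=0$. The second factor has isolated zeros, so the integrable function $f_j'$ vanishes. This is a contradiction. ∎

The operator $K-\tilde K$ has rank at most $2\dim\theta$ and norm at most $C\|A\|^2$. Lemma 4(ii) and (A4) therefore give
$$\|K\|_{HS}\asymp\|\tilde K\|_{HS},\qquad\|\tilde A\psi_J-A_Ja\|\le C\|A\|J^{-1/2}.\tag{A.6}$$

Noise from the other components could raise the power if it were aligned with the signal. The last lemma excludes this.

**Lemma 5.** *Uniformly in $\mathbf h$, $\|A^*A_Ja\|^2=o(\eta_J)\|K\|_{HS}^2$.*

**Proof.** Normalize $\|K\|_{HS}=1$. Cover $[-R,R]$ by consecutive disjoint intervals $I$ of length $\ell$. Write $1_I$ for multiplication by $\mathbf 1_{\{S\in I\}}$, and $kI$ for the concentric interval of length $k\ell$. Put $m_I=A_J(1_Ia)$.

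Apply Proposition 2, with $\varepsilon=1$, to $1_Ia$ and $1_Ih_J$. It gives
$$\|m_I\|^2\le\big(2\|\rho\|_\infty\sqrt\ell+o(1)\big)\,\eta_J\,\|1_IK_J1_I\|_{HS}.$$
The squared norms of these diagonal blocks sum to at most one. For large $J$, therefore,
$$\sum_I\|m_I\|^4\le5\|\rho\|_\infty^2\,\ell\,\eta_J^2.\tag{A.7}$$

Let $b_I$ and $\zeta_I$ be the functions $b$ and $\zeta$ associated with $1_Ia$. Then $\bar f*b_I$ is supported in $3I$. Choose a smooth $\vartheta_I$ with values in $[0,1]$, equal to one on $3I$ and supported in $5I$. Set $\phi_I=q^{-1/2}\vartheta_I\zeta_I$. By (A.5),
$$\|m_I-\phi_I\|^2=o(\eta_J),\qquad\|\zeta_I\|_2\le C.$$
We have $A_j^*\phi_I=\langle h_j(X),u_{jI}(S)\rangle$, where
$$u_{jI}(s)=\frac1{2\pi}\int_{\mathcal B}\hat\zeta_I(\omega)\int f_j(y-s)\,e^{i\omega y}\sqrt{q(y)}\,\vartheta_I(y)\,dy\,d\omega .$$

The set $\mathcal Z_j=\{0\}\cup\{t:jG'(t)=JG'(0)\}$ has at most three points. Call a pair $(I,I')$ *resonant for $j$* if the difference set $5I-I'$ is at distance less than $\ell$ from $\mathcal Z_j$. Given $j$ and $I'$, at most $27$ intervals $I$ are resonant.

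For a nonresonant pair and $t\in5I-I'$, we claim that $|jG'(t)-JG'(0)|\ge c(j+J)$. If $j\le J$, the left side is at least $J(G'(0)-G'(t))$, and $|t|\ge\ell$. If $j>J$, it equals $j|G'(t)-G'(t_j)|$, where $t_j\in\mathcal Z_j$ has the sign of $t$ and $|t-t_j|\ge\ell$. In both cases the claim follows, because $t$ lies in a fixed compact set and $G'$ is strictly monotone on each half-line.

For a nonresonant pair, $s\in I'$ and large $J$, the phases in the inner integral thus have first derivative of modulus at least $c(j+J)$. Their higher derivatives are $O(j)$. Repeated integration by parts gives
$$\|u_{jI}(s)\|+\|u_{jI}'(s)\|\le C(j+J)^{-3}.$$
Write $u_{jI}(S)$ as its value at the left end of $I'$ plus the integral of its derivative. Minkowski's inequality and Lemma 4(i) then yield
$$\|1_{I'}A_j^*\phi_I\|\le C\|H_j\|(j+J)^{-3}\le C\sqrt j\,(j+J)^{-3}.$$

Now use $\|A^*\phi\|^2=\sum_{j,I'}\|1_{I'}A_j^*\phi\|^2$, and apply Cauchy–Schwarz to the resonant terms:
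$$\Big\|A^*\sum_I\phi_I\Big\|\le\Big(27\sum_I\|A^*\phi_I\|^2\Big)^{1/2}+O(J^{-2}).$$
The $\phi_I$ split into five families with essentially disjoint supports. Within each family they are orthogonal. Since $\|AA^*\|_{HS}=1$, the sum over one family satisfies
$$\sum\|A^*\phi_I\|^2=\operatorname{tr}\Big(AA^*\sum\phi_I\otimes\phi_I\Big)\le\Big(\sum\|\phi_I\|^4\Big)^{1/2}.$$
With (A.7), this gives
$$\limsup_J\ \sup_{\mathbf h}\ \eta_J^{-1}\|A^*A_Ja\|^2\le135\,\|\rho\|_\infty\sqrt{5\ell}.$$
The left side does not depend on $\ell$. Let $\ell\to0$. ∎

**Proof of Theorem 1.** Take any sequence of tests indexed by $J$, normalized so that $\|\tilde K\|_{HS}=1$. We have
$$Q_\delta=Q_0+2\delta\langle\mathbb G,\tilde A\psi_J\rangle+\delta^2\|\tilde A\psi_J\|^2.\tag{A.8}$$
At $\delta=\delta_J$, the middle term has variance $4\delta_J^2\|\tilde A^*\tilde A\psi_J\|^2$. Since $\delta_J^2=O(1/\eta_J)$, this tends to zero by (A.6) and Lemma 5.

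Regard $B_J$ as acting on the subspace $\{\psi(X)g_J\}$. The difference $K-\tilde K$ has bounded trace norm, and $\|B_J\|=o(\eta_J)$. Proposition 2 and (A.6) therefore give
$$\|\tilde A\psi_J\|^2\le\operatorname{tr}(B_J\tilde K)+o(\eta_J).$$
Let $k_1\ge k_2\ge\cdots$ be the eigenvalues of $\tilde K$, so that $\sum k_i^2=1$. Choose $r=r_J\to\infty$ with $\sqrt r\,\|B_J\|=o(\eta_J)$, and put $\varsigma_J^2=\sum_{i>r}k_i^2$. Cauchy–Schwarz gives $\operatorname{tr}(B_J\tilde K)\le\sqrt r\,\|B_J\|+\varsigma_J\|B_J\|_{HS}$. Hence
$$Q_{\delta_J}\le Q_0+\sqrt2\,(1+\varepsilon)\,x\,\varsigma_J+o_p(1).$$

We can write $Q_0-\mathbb EQ_0=\sum_ik_i(Z_i^2-1)$ with independent standard normal $Z_i$. Pass to a subsequence on which the sum over $i\le r$ converges in law to some $V$, $\varsigma_J\to\varsigma$, $k_1$ converges, and the centered critical value tends to some $c$.

Since $k_i\le r^{-1/2}$ for $i>r$, the remaining sum converges to $\sqrt2\,\varsigma Z$, with $Z$ standard normal and independent of $V$. The law of $V+\sqrt2\,\varsigma Z$ has no atoms: it is normal if $k_1\to0$, and otherwise it has an independent scaled chi-squared summand. Thus $\mathbb P(V+\sqrt2\,\varsigma Z>c)=\alpha$, and the limiting power is at most
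$$\mathbb P\big(V+\sqrt2\,\varsigma\{Z+(1+\varepsilon)x\}>c\big).$$
This is the power of a randomized level-$\alpha$ test of $\mathcal N(0,1)$ against $\mathcal N((1+\varepsilon)x,1)$. By the Neyman–Pearson lemma, it is at most $\Phi((1+\varepsilon)x-z_\alpha)$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.** The measure in (2.4) has mean $v_J=v_0+\sigma x_*$ and standard deviation $\sigma'=J^{1/3}/\log J=o(\sigma)$. Here $b(s)=\rho(s)e^{ivs}$. By Lemma 1(ii) and dominated convergence,
$$\|\bar f*b\|_2^2=\frac1{2\pi}\iint W(v+\xi)\,|\hat\rho(\xi)|^2\,d\xi\,\nu(dv)\sim M\|\rho\|_2^2 .$$
Since $\|b\|_*$ is bounded and $\lambda^{-\gamma}=o(M)$, Lemma 2(i) gives $\|A_Ja\|^2\sim M\|\rho\|_2^2$.

With $s=s(x)$, $s'=s(x')$ and $t=s-s'$, the kernel of $\bar A_J^*\bar A_J$ is
$$\frac{a(x)a(x')}{\sqrt{q(s)q(s')}}\,\cos(v_Jt)\,e^{-\sigma'^2t^2/2}\,\Gamma_{q(s+\cdot)}(t).$$
By Lemma 1(iv), the region $|t|>\tau$ contributes $O(\lambda^{-1}\log\log\lambda)=o(N)$ to its squared Hilbert–Schmidt norm. On $|t|\le\tau$, we have $\cos v_Jt=\cos v_0t+o(1)$. The calculation in (A.2) and the inequality $\int\rho(s)\rho(s-t)ds\le\|\rho\|_2^2$ then give
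$$\|\bar A_J^*\bar A_J\|_{HS}^2\le(1+o(1))\,N\|\rho\|_2^2 .$$
The map $T\mapsto\|T^*T\|_{HS}^{1/2}$ is the Schatten 4-norm. By Lemma 2(ii), the same bound therefore holds for $\|K_J\|_{HS}^2$. Proposition 2 gives the reverse bound, so $\|K_J\|_{HS}\sim\sqrt N\|\rho\|_2$.

Schur's test and Lemma 2(ii) also give $\|K_J\|=O(\lambda^{-1/2})=o(\sqrt N)$. The estimation effect has bounded rank, so with (A.6),
$$\|\tilde K\|_{HS}\sim\sqrt N\|\rho\|_2,\qquad\|\tilde K\|=o(\sqrt N),\qquad\|\tilde A\psi_J\|^2\sim M\|\rho\|_2^2 .$$

Subtract $\mathbb EQ_0$ in (A.8) and divide by $\sqrt{2N}\|\rho\|_2$. The first term tends to a standard normal by Lyapunov's theorem. The last tends to $x$. The middle term has variance at most $C\delta_J^2\|\tilde K\|M/N\to0$. ∎

**Proof of Theorem 3.** First take $h_J=h$. We show that
$$\|K_J\|_{HS}=J^{-1/2+o(1)},\qquad\|A_J1\|^2=J^{-1+o(1)}.\tag{A.9}$$

The function $b$ does not depend on $J$, and it is nonzero because $\mathbb Eh(X)\ne0$. So (A.4) gives $\|K_J\|_{HS}\ge c\lambda^{-1/2}$. Lemma 1(iv) and Lemma 2(ii) give $\|K_J\|_{HS}\le C(\log\lambda/\lambda)^{1/2}$.

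For the signal, put $d(y)=\min_{|s|\le R}G'(y-s)$. By (B1) and the first derivative bound, for every $\epsilon\in(0,1)$,
$$\|A_J1\|^2\le C\int\min\{1,(\lambda d(y))^{-2}\}\,q(y)\,dy\le C\lambda^{-1+\epsilon}\int\frac{q(y)}{d(y)^{1-\epsilon}}\,dy .$$
The last integral is finite for normal and logistic errors.

Conversely, choose $y_0$ with $G(y_0+R)=1/(2J)$. For both error laws, $G(y-s)$ and $q(y)$ are $J^{-1+o(1)}$, uniformly over $y\in[y_0-1,y_0]$ and $|s|\le R$. In this range $\lambda G(y-s)\le\pi/2$, so $f_J(y-s)\ge J^{-o(1)}$. By (B2), $\|(A_J1)(y)\|^2\ge J^{-o(1)}\|\mathbb Eh(X)\|^2$ there. Integrating against $q$ completes (A.9).

(i) Take $\mathbf h\in\mathbb H_J$ with $\|\tilde K\|_{HS}=1$. Then $\|K_J\|_{HS}\le\|K\|_{HS}\le C$. By (A.6) and (A.9), $\|\tilde A\psi_J\|^2\le J^{-1/2+o(1)}$ uniformly over the class. The last two terms of (A.8) thus tend to zero in probability. As shown in the proof of Theorem 1, all subsequential limits of $Q_0-\mathbb EQ_0$ are atomless. The power therefore tends to $\alpha$.

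(ii) For the component test, $\|A\|^2/J\le J^{-3/2+o(1)}$. By (A.6) and (A.9),
$$\Delta_J:=\delta_J^2\|\tilde A\psi_J\|^2/\|\tilde K\|_{HS}\to\infty .$$
After centering and division by $\|\tilde K\|_{HS}$, the three terms of (A.8) are $O_p(1)$, $O_p(\sqrt{\Delta_J})$ and $\Delta_J$. The critical value on this scale is bounded, by Chebyshev's inequality. Hence the power tends to one. ∎
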